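# Proving the Convergence of CFR-BR with Two Telescoping Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Large extensive-form games are often solved through an abstraction, yet an equilibrium of the abstract game may be far from the best strategy that the abstraction can express. The CFR-BR algorithm of Johanson, Bard, Burch and Bowling converges to that best strategy. Its convergence theorem rests on a chain of earlier results about regret decomposition, regret matching and sampling, together with a reduction for its hybrid opponent. In this work, we prove the theorem directly from the definitions. One telescoping sum, taken along a play of the game, covers both kinds of player. A second, taken over the iterations, covers both the learning rule and the sampling error. The proof needs no induction over subtrees, auxiliary game, martingale concentration theorem or union bound, and it gives the full theorem with a smaller constant.

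## Introduction

Many two-player zero-sum games are too large to solve as they stand, and the usual remedy is to merge information sets and solve a smaller game. This can go wrong: Waugh et al. (2009) showed that refining an abstraction can make its equilibria more exploitable in the real game. Johanson et al. (2012a) avoided the problem with **CFR-BR**. An abstracted player learns by sampled Counterfactual Regret Minimization (CFR). Its unabstracted opponent learns in the same way in an initial part of the game, called the trunk, and best responds elsewhere. Their main result (2012a, Theorem 6) bounds the rate at which the average strategies approach an equilibrium.

The original proof is brief because it delegates most of the work. It reduces the opponent to a learner in a modified game, invokes the Monte Carlo CFR bound of Lanctot et al. (2009) for each player, and combines the results by a union bound and the folk theorem relating regret to equilibrium. The Monte Carlo bound in turn depends on the inductive regret decomposition of Zinkevich et al. (2008).

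Later work has shortened several of these steps. Farina, Kroer, and Sandholm (2019) gave a cleaner recursion for the decomposition. It can also be obtained by a performance-difference argument in the style of Kakade and Langford (2002), as in Bai et al. (2022, Lemma E.1), and the resulting identity is now standard (Sullins and Kash 2026, Fact 2). Burch, Johanson, and Bowling (2014, Theorem 2) treated trunks by induction, without sampling. Farina, Kroer, and Sandholm (2020) simplified the analysis of sampling by using the Azuma-Hoeffding inequality. The simplest earlier proof that we know of is obtained by assembling these pieces. However, it still has separate arguments for the decomposition, the trunk, regret matching and sampling.

In this paper, we show that two calculations suffice for all four. The decomposition is the telescoping of a difference of two products, and stopping that sum early handles the trunk. The inequality behind regret matching (Blackwell 1956; Hart and Mas-Colell 2000) also bounds the sampling error, because its cross term vanishes identically in the first case and in expectation in the second.

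The ingredients are known, and our contribution is the shorter proof made from them. Controlling the sampling error of CFR by its second moment is due to Lanctot et al. (2009) and Gibson et al. (2012), whose analyses are the closest to ours. Applying a regret inequality to the noise itself is an idea found in Nemirovski et al. (2009) and Rakhlin and Sridharan (2017). None of these results is assumed below.

## Background

This section fixes notation and specifies the algorithm.

**Extensive-Form Games.** We consider a finite two-player zero-sum game with terminal histories $Z$ and utilities $u_1=-u_2$ of range $\Delta$. Player $i$ has information sets $\mathcal I_i$, the actions at $I$ are $A(I)$, and $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$. When player 1 is abstracted, $\mathcal I_1$ is the abstract partition. A **strategy** $\sigma_i$ assigns a probability vector $\sigma_i(I)$, with entries $\sigma_i(I,a)$, to each $I\in\mathcal I_i$.

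Whenever a player $i$ and a terminal history $z$ are understood, we write
$$(I_1,a_1),\dots,(I_k,a_k)$$
for that player's decisions along $z$, in order. We abbreviate $s_j=\sigma_i(I_j,a_j)$, and likewise $s'_j$ for $\sigma'_i$ and $s^t_j$ for $\sigma^t_i$. Let $\pi_i^\sigma(z)=s_1\cdots s_k$. Let $\pi_c(z)$ be the corresponding product for chance, and let $\pi^\sigma_{-i}(z)$ be $\pi_c(z)$ times the opponent's product. The expected utility is
$$u_i(\sigma)=\sum_{z\in Z}\pi^\sigma_{-i}(z)\,u_i(z)\,s_1\cdots s_k. \tag{1}$$

As in the original theorem, both players have **perfect recall**: a player's decisions before $I$ are the same on every history through $I$. Thus $I_1,\dots,I_k$ are distinct, and $\pi_i^\sigma(I_j)=s_1\cdots s_{j-1}$ does not depend on which $z$ through $I_j$ is used.

The best response value is $b_i(\sigma_{-i})=\max_{\sigma'_i}u_i(\sigma'_i,\sigma_{-i})$. A profile $\sigma$ is an **$\epsilon$-Nash equilibrium** if $b_i(\sigma_{-i})-u_i(\sigma)\le\epsilon$ for both players. These two differences are nonnegative and add up to the **gap**
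$$g(\sigma)=b_1(\sigma_2)+b_2(\sigma_1),$$
so it is enough to show $g(\sigma)\le\epsilon$.

For profiles $\sigma^1,\dots,\sigma^T$, the **average strategy** and the **average overall regret** are
$$\bar\sigma_i^T(I,a)=\frac{\sum_t\pi_i^{\sigma^t}(I)\,\sigma_i^t(I,a)}{\sum_t\pi_i^{\sigma^t}(I)},\qquad R_i^T=\frac1T\max_{\sigma'_i}\sum_{t=1}^T\bigl(u_i(\sigma'_i,\sigma^t_{-i})-u_i(\sigma^t)\bigr).$$
The average strategy is arbitrary where its denominator is zero.

**Counterfactual Regret Minimization.** The **counterfactual regret** of action $a$ at $I\in\mathcal I_i$ is the counterfactual value of $a$ minus that of $\sigma_i(I)$ (Zinkevich et al. 2008). Written out, it is
$$r^\sigma(I,a)=\sum_{z\text{ through }I}\pi^\sigma_{-i}(z)\,u_i(z)\,\bigl(\mathbf 1[a=a_j]-s_j\bigr)\,s_{j+1}\cdots s_k, \tag{2}$$
where $j$ is the position at which $I_j=I$. We write $r^t(I)$ for the vector of these numbers when $\sigma=\sigma^t$.

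To describe sampling, imagine that chance chooses all of its moves before play, as when a deck is shuffled. Then $\pi_c(z)$ is the probability that this choice agrees with $z$. Let $\omega$ be any function of the choice. In Public Chance Sampling (Johanson et al. 2012b) it records the public events, and in CFR-BR it records those leading into the subgames. On iteration $t$, after $\sigma^t$ is fixed, a fresh copy $\omega_t$ is drawn. The **sampled regret** $\tilde r^t(I)$ is given by (2) for $\sigma^t$, with $\pi_c(z)$ replaced by the conditional probability $\pi_c(z\mid\omega_t)$.

For a vector $x$, let $x_+$ be its coordinatewise positive part and $\|x\|$ its Euclidean norm. Sampled CFR stores $S_I^t=\tilde r^1(I)+\dots+\tilde r^t(I)$, with $S^0_I=0$, and plays by **regret matching**: $\sigma_i^t(I)$ is proportional to $(S_I^{t-1})_+$, and is arbitrary if that vector is zero.

**The Hybrid Opponent.** A **trunk** for player $i$ is a set $\tilde{\mathcal I}_i\subseteq\mathcal I_i$ whose members along any terminal history form an initial segment $I_1,\dots,I_m$, with $0\le m\le k$. We write $\sigma'_i\triangleright\sigma_i$ for the strategy that follows $\sigma'_i$ in the trunk and $\sigma_i$ elsewhere.

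In **hybrid CFR-BR**, each player runs sampled CFR in a trunk. Player 1's trunk is $\tilde{\mathcal I}_1=\mathcal I_1$. Player 2 may use any trunk $\tilde{\mathcal I}_2$, and best responds to $\sigma_1^t$ in every subgame beyond it. This determines all of $\sigma_2^t$ before $\omega_t$ is drawn, although only the sampled part needs to be computed. Best responding in every subgame means that the continuation is optimal however player 2 acts in the trunk.[^1] For $i=2$, this reads
$$u_i(\sigma'_i,\sigma^t_{-i})\le u_i(\sigma'_i\triangleright\sigma^t_i,\sigma^t_{-i})\quad\text{for all }\sigma'_i. \tag{3}$$
For $i=1$, (3) holds trivially, since $\sigma'_1\triangleright\sigma_1^t=\sigma'_1$. We can therefore treat the players alike.

[^1]: This includes subgames that player 2's current trunk strategy avoids, as the usual bottom-up computation ensures; see Burch, Johanson, and Bowling (2014). The theorem requires this reading. Suppose player 1 secretly picks L or R. Player 2 either stops, receiving 3 against L and 0 against R, or continues out of the trunk to a choice between $1$ and $-1$. From a uniform start, the second iteration plays (R, stop). If the now unreached choice could be set to $-1$, play would stay there forever, although player 2 can gain 1 by deviating.

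## Convergence of CFR-BR

We first give the two calculations, both of which are deterministic, and then combine them.

**Summing along a Play.** The gain from changing strategy in a trunk is a weighted sum of the counterfactual regrets in that trunk.

**Theorem 1** *For any profile $\sigma$, strategy $\sigma'_i$ and trunk $\tilde{\mathcal I}_i$,*
$$u_i(\sigma'_i\triangleright\sigma_i,\sigma_{-i})-u_i(\sigma)=\sum_{I\in\tilde{\mathcal I}_i}\ \sum_{a\in A(I)}\pi_i^{\sigma'}(I)\,\sigma'_i(I,a)\,r^\sigma(I,a).$$

**Proof.** Expand the left side by (1) and the right side by (2). For each $z$, the respective coefficients of $\pi^\sigma_{-i}(z)u_i(z)$ are the two sides of
$$s'_1\cdots s'_m\,s_{m+1}\cdots s_k-s_1\cdots s_k=\sum_{j=1}^m s'_1\cdots s'_{j-1}\,(s'_j-s_j)\,s_{j+1}\cdots s_k,$$
where $I_1,\dots,I_m$ are the trunk sets along $z$. They are equal because the sum telescopes. □

This also confirms that a bottom-up best response satisfies (3). Such a response picks actions of greatest counterfactual value outside the trunk, so $r^t(I,a)\le0$ there. Subtracting Theorem 1 for $\tilde{\mathcal I}_2$ from Theorem 1 for all of $\mathcal I_2$ gives (3).

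**Summing over Iterations.** The second calculation is the expansion of a square. We leave its cross term in place so that it can be used twice.

**Theorem 2** *For any vectors $d^1,\dots,d^T$ with partial sums $D^t$, where $D^0=0$,*
$$\|D^T_+\|^2\le\sum_{t=1}^T\bigl(2\,D_+^{t-1}\cdot d^t+\|d^t\|^2\bigr).$$

**Proof.** Real numbers satisfy $(x+y)_+\le|x_++y|$. Squaring and adding over the coordinates gives $\|D_+^t\|^2-\|D_+^{t-1}\|^2\le2D_+^{t-1}\cdot d^t+\|d^t\|^2$. Now sum over $t$. □

**CFR-BR with Sampling.** Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $\omega_t$. Three facts can be read from (2).

- **(a)** $\sigma_i^t(I)\cdot\tilde r^t(I)=0$, because $\sum_a\sigma_i^t(I,a)\bigl(\mathbf 1[a=a_j]-s^t_j\bigr)=0$.
- **(b)** $\mathbb E_t\,\tilde r^t(I)=r^t(I)$, because $\mathbb E_t\,\pi_c(z\mid\omega_t)=\pi_c(z)$.
- **(c)** $|\tilde r^t(I,a)|\le\Delta$. To see this, alter $\sigma_i^t$ so that it takes the actions leading to $I$ with certainty. By (1) and (2), $\tilde r^t(I,a)$ is the change in expected utility, given $\omega_t$, when this strategy is further altered to play $a$ at $I$. Two expected utilities differ by at most $\Delta$.

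We can now prove the main theorem. Define
$$B_i=\frac{\Delta}{\sqrt T}\sum_{I\in\tilde{\mathcal I}_i}\sqrt{|A(I)|}\ \le\ \frac{\Delta|\tilde{\mathcal I}_i|\sqrt{|A_i|}}{\sqrt T}.$$

**Theorem 3** *Let $p\in(0,1]$, and run hybrid CFR-BR for $T$ iterations with any trunk $\tilde{\mathcal I}_2$. With probability at least $1-p$,*
$$g(\bar\sigma^T)\le\Bigl(1+\frac1{\sqrt p}\Bigr)(B_1+B_2).$$
*In particular, as asserted by Johanson et al. (2012a, Theorem 6), $\bar\sigma^T$ is then an $(\epsilon_1+\epsilon_2)$-Nash equilibrium for*
$$\epsilon_1=\Bigl(1+\frac2{\sqrt p}\Bigr)\frac{\Delta|\mathcal I_1|\sqrt{|A_1|}}{\sqrt T},\qquad\epsilon_2=\Bigl(1+\frac2{\sqrt p}\Bigr)\frac{\Delta|\tilde{\mathcal I}_2|\sqrt{|A_2|}}{\sqrt T}.$$

**Proof.** Fix $i$ and $z$, and put $P_j=\sum_t s_1^t\cdots s_j^t$, so that $P_0=T$. The average strategy plays $a_j$ at $I_j$ with probability $P_j/P_{j-1}$. Multiplying gives $\pi_i^{\bar\sigma^T}(z)=P_k/T=\frac1T\sum_t\pi_i^{\sigma^t}(z)$. (If some $P_j$ vanishes, the first such $j$ contributes a zero factor, and both sides are zero.) By (1), a strategy's utility against the average strategy is therefore its average utility against the iterates. Since $u_1(\sigma^t)+u_2(\sigma^t)=0$,
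$$g(\bar\sigma^T)=R_1^T+R_2^T. \tag{4}$$

For $I$ in either trunk, let $e^t(I)=r^t(I)-\tilde r^t(I)$ be the sampling error, with partial sums $N_I^t$. Then $\sum_t r^t(I)=S_I^T+N_I^T$. Apply (3) and Theorem 1 on each iteration and add. The weights $\pi_i^{\sigma'}(I)\sigma'_i(I,a)$ do not depend on $t$, are nonnegative, and total at most one at each $I$. Hence, whichever $\sigma'_i$ attains the maximum in $R_i^T$,
$$T R_i^T\le\sum_{I\in\tilde{\mathcal I}_i}\Bigl(\|(S_I^T)_+\|+\|(N_I^T)_+\|\Bigr). \tag{5}$$

Apply Theorem 2 with $d^t=\tilde r^t(I)$. Regret matching makes $(S_I^{t-1})_+$ a multiple of $\sigma_i^t(I)$, so every cross term is zero by (a). By (c),
$$\|(S_I^T)_+\|^2\le T\Delta^2|A(I)|. \tag{6}$$

Apply Theorem 2 again with $d^t=e^t(I)$. The vector $N_I^{t-1}$ is fixed before $\omega_t$ is drawn, so every cross term has mean zero by (b). Also $\mathbb E_t\|e^t(I)\|^2\le\mathbb E_t\|\tilde r^t(I)\|^2$, since a variance is at most a second moment. By (c),
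$$\mathbb E\,\|(N_I^T)_+\|^2\le T\Delta^2|A(I)|. \tag{7}$$

Let $B=B_1+B_2$ and $Y=\frac1T\sum_I\|(N_I^T)_+\|$, where the sum runs over both trunks. By (4), (5) and (6), every run satisfies $g(\bar\sigma^T)\le B+Y$. By (7) and the triangle inequality in $L^2$, we have $\sqrt{\mathbb E Y^2}\le B$. Markov's inequality for $Y^2$ now gives $\Pr[Y>B/\sqrt p]\le p$. □

## Analysis

We now recover the other guarantees given for CFR-BR, and then compare the proof with its predecessors.

**Optimal Abstract Strategies.** Every abstract strategy $\sigma_1$ satisfies $b_2(\sigma_1)\ge u_2(\sigma_1,\bar\sigma_2^T)\ge-b_1(\bar\sigma_2^T)$. Therefore
$$b_2(\bar\sigma_1^T)-\min_{\sigma_1}b_2(\sigma_1)\le g(\bar\sigma^T).$$
As player 2 is unabstracted, $b_2$ is the best response value in the real game. Theorem 3 thus bounds how much more exploitable $\bar\sigma_1^T$ is than the best strategy in the abstraction.

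**The Remaining Guarantees.** Restricting the last paragraph of the proof to player 2's trunk gives $R_2^T\le(1+1/\sqrt p)B_2$ with probability at least $1-p$. This implies Theorem 5 of Johanson et al. (2012a).

With no sampling and an empty trunk for player 2, we have $Y=B_2=0$. Then $g(\bar\sigma^T)\le B_1$ with certainty, which implies their Theorem 3.

In that same setting, let $\sigma^*$ be an equilibrium. Because $\sigma_2^t$ is a best response to $\sigma_1^t$,
$$0\le g(\sigma_1^t,\sigma_2^*)=u_1(\sigma^*)-u_1(\sigma^t)\le u_1(\sigma_1^*,\sigma_2^t)-u_1(\sigma^t).$$
These gaps average at most $R_1^T\le B_1$, so at most a fraction $p$ of them exceed $B_1/p$. This is their Theorem 4, on stopping at a random iteration.

**Comparing Proofs.** Table 1 lists the arguments in each proof once its citations are unfolded. All three proofs also use the averaging step (4).

| Task | Original proof | Assembled from later work | This proof |
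|---|---|---|---|
| Overall regret to local regret | Induction on the tree | Recursion or performance difference | Theorem 1 |
| Hybrid opponent | Modified game | Further argument for the trunk | Theorem 1 |
| Regret matching | Quadratic potential | Quadratic potential | Theorem 2 |
| Sampling error | Separate second-moment analysis | Azuma-Hoeffding inequality | Theorem 2 |
| Final probability | Tail bound per player, then a union bound | Union bound over pure strategies and players | One use of Markov's inequality |

Table 1: The arguments used in three proofs of the convergence of CFR-BR.

The union bound over pure strategies needs a word of explanation. Proposition 1 of Farina, Kroer, and Sandholm (2020) concerns a comparison strategy fixed in advance, whereas a best response to $\bar\sigma^T$ depends on the samples. That route must therefore make its bound uniform over strategies, and then compare the result with the constants of the theorem. Here, (5) removes the comparison strategy before any probability is taken.

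The Azuma-Hoeffding route does give a better dependence on small $p$, of order $\sqrt{\log(1/p)}$, which the original theorem does not assert. We also claim no novelty for our smaller constant, since the variance analysis of Gibson et al. (2012) gives a bound of the same form for a single sampled player.

## Conclusion

The convergence of CFR-BR was previously obtained by combining several theorems, each with its own proof. We have derived it from a telescoping identity for products and a telescoping inequality for squares. The identity applies equally to the CFR player and to the hybrid opponent, and the inequality applies equally to the stored regrets and to their sampling error. The resulting proof is self-contained and covers every trunk, every perfect-recall abstraction and every confidence level in the original theorem.
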